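# OUTLIER-ROBUST SAMPLE AVERAGE APPROXIMATION BY A CONVEX MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample average of convex losses is convex but is ruined by a single outlier. Trimmed means and medians of means tolerate outliers but are not convex. We show that both properties can be obtained at polynomial cost. From $\tilde O(d/\varepsilon)$ samples of a nonsmooth convex loss, an $\varepsilon$-fraction of which are chosen by an adversary, we construct a convex function that approximates the entire population objective with the optimal, dimension-free error of order $\sqrt\varepsilon$. The function is the value of a convex program of polynomial size, and any fixed $\varepsilon<1/2$ is allowed. In contrast, every reweighting of the samples that is found with polynomially many queries loses a factor $\sqrt d$. The construction evaluates majority formulas on convex functions of a semidefinite matrix variable. As applications, we obtain a solver-independent method for outlier-robust optimization, a convex robust estimate of Conditional Value-at-Risk, and a robust, purely private optimization method that draws one sample from a log-concave density.

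**Keywords.** Data contamination; Median of means; Nonsmooth optimization; Sample average approximation; Semidefinite programming.

## 1. Introduction

Consider the stochastic program

$$\min_{x\in\mathscr C} f(x):=\mathbb E_{\xi\sim\mathbb P}[\varphi(x;\xi)],\tag{1.1}$$

where $\mathscr C\subset\mathbb R^d$ is closed and convex, and each loss $\varphi(\cdot;\xi)$ is convex and possibly nonsmooth. The standard approach to (1.1) is sample average approximation [25], which replaces $f$ by an empirical mean. The result is an explicit convex model of $f$. It can be passed to any solver, placed in a constraint, combined with integer variables, or used as the potential of a log-concave distribution. The model is useless, however, when the data are corrupted in the following sense [10].

**Definition 1.1** (Strong Contamination Model)**.** An *$\varepsilon$-corrupted sample* of size $N$ is obtained by drawing $N$ independent points from $\mathbb P$ and letting an adversary, who sees all of them, substitute arbitrary points for at most $\varepsilon N$ of them.

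Li, Wright, and Diakonikolas [19] showed that (1.1) can still be solved from such a sample. If the subgradient covariance is at most $\sigma^2I$, a subgradient method driven by robust mean estimates reaches an optimality gap of $O(\sigma D_0\sqrt\varepsilon)$, where $D_0$ is the initial distance to a solution. Their method returns a point, but it gives no model of $f$. They also identify the difficulties with two approaches that do work with a model. SEVER [9] passes a filtered sample average to an arbitrary solver, but its analysis does not cover nonsmooth losses. DORO [28] defines a robust objective by trimming, but that objective is not known to be tractable.

Behind both difficulties lies one question: *can the sample average itself be replaced by a function that is robust, convex, and efficiently computable?* We answer this question affirmatively.

### 1.1. Overview of Results.

**A Convex Robust Estimate of the Whole Objective.** Fix a reference point $x_0\in\mathscr C$ at which the loss has standard deviation at most $s$. Our main result, Theorem 4.2, constructs a convex function $\hat f$ from $N=\tilde O(d/\varepsilon)$ corrupted samples such that, with high probability,

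$$|\hat f(x)-f(x)|=O\big(\sqrt\varepsilon\,(s+\sigma\|x-x_0\|_2)\big)\qquad\text{for all }x\in\mathscr C.\tag{1.2}$$

The error is optimal up to a constant, and it involves neither the dimension nor the Lipschitz constant $L$ of $f$. The sample size is optimal up to logarithmic terms. The function $\hat f$ has a convex extended formulation of polynomial size, which is a semidefinite program whenever the losses are semidefinite representable.

Two natural routes to (1.2) are closed (Section 4.4). No rule that combines the losses pointwise is both robust and convexity preserving. No reweighting of the samples that is found with polynomially many queries has uniform error $o(\sigma\sqrt{\varepsilon d})$ on the unit ball. Our construction is a new median of convex functions (Section 3). It turns independent convex estimates, each accurate at any fixed point with constant probability, into one convex estimate that is robust and accurate everywhere.

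**Optimization with Any Solver.** Minimizing $\hat f$ plus a norm penalty recovers the optimality gap of [19] through one convex program, without knowledge of $D_0$. The sample size drops from $\tilde O(dL^2/(\sigma^2\varepsilon^2))$ to $\tilde O(d/\varepsilon)$. The guarantee holds simultaneously for all regularizers and all feasible subsets, convex or not. For weakly convex losses, we obtain a descent method whose last iterate is certified to be nearly stationary (Section 4.3).

**Risk Measures and Privacy.** For Conditional Value-at-Risk (CVaR) at level $\alpha$, we obtain (1.2) with an extra factor $1/\alpha$. This bound depends on the covariance of the loss subgradients, whereas [19, Theorem 4.1] uses their uncentered second moment. Under an uncentered bound, we also give a model of linear size on which each sample has small influence. Its exact convexity makes the exponential mechanism log-concave (Section 5).

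We need each loss to be convex, or weakly convex, as sample average approximation does. The oracle-based results of [12, 19] require this only of $f$.

### 1.2. Further Related Work.

**Robust Stochastic Optimization:** Gao et al. [12] obtain sample size $\tilde O(d/\varepsilon)$ by estimating gradients on a net, and we also use a net. For nonsmooth $f$, their error has $\sigma+L$ in place of $\sigma$. Charikar, Steinhardt, and Valiant [5] give each sample its own parameter and confine all parameters to a common ellipsoid with a trace penalty. Our shared matrix variable is adapted from that idea. They alternate their program with outlier removal and do not estimate $f$. In linear regression, one can filter the covariates once and then minimize a convex loss [22]. General convex losses offer no covariates to inspect.

**Robust Objectives:** Medians of means [17, 21] and trimmed risks [28] are nonconvex. Jiang and Xie [15] study the hardness and the mixed-integer formulations of such optimistic objectives. The maximum of robustly estimated tangent planes over a net is convex and accurate, but has exponential size. Kerger et al. [16] correct inexact oracle answers so that they fit a convex function. That function depends on the query history, and their error bound grows with the number of queries. Convex programs derived from the median of means are known for estimating a *vector* [7, 8, 13]. We know of no earlier efficient convex estimate of a general convex objective with dimension-free error.

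**Sources of the Technique:** Iterated medians of small groups go back to Tukey's ninther and to the remedian [24]. Making a random monotone formula correct on all inputs is Valiant's method [26]. The perspective formulation of a convex hull comes from disjunctive programming [1, 4]. Our comparison of formulas of different depths is in the spirit of Lepski's method [18].

## 2. Preliminaries

### 2.1. Notation and Assumptions.

We write $\|\cdot\|$ for the Euclidean norm and translate $x_0$ to the origin, so that $0\in\mathscr C\subset\mathbb B:=\{x:\|x\|\le D\}$. We fix $\varepsilon_0\in(0,1/2)$, assume $0<\varepsilon\le\varepsilon_0$, and set $\tau=(1-2\varepsilon_0)/4$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\varepsilon_0$. A set $S\subset[n]$ is *large* if $|S|\ge(\frac12+\tau)n$.

**Assumption 2.1.** For every data point $\xi$, including those the adversary may supply, $\varphi(\cdot;\xi)$ is finite and convex on $\mathbb R^d$. There are a jointly measurable selection $g(x;\xi)\in\partial\varphi(x;\xi)$ and known numbers $L,\sigma,s>0$ such that, under $\mathbb P$ and for all $x\in\mathscr C$,

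$$\|\mathbb E\,g(x;\xi)\|\le L,\qquad \operatorname{Cov}g(x;\xi)\preceq\sigma^2I,\qquad \operatorname{Var}\varphi(0;\xi)\le s^2.$$

If only differences of values of $f$ matter, we may subtract $\varphi(0;\xi)$ from each loss and take any $s>0$. Since $\varphi(u;\xi)-\varphi(0;\xi)=\int_0^1\langle g(\theta u;\xi),u\rangle\,d\theta$, Minkowski's inequality gives

$$\big(\operatorname{Var}\varphi(u;\xi)\big)^{1/2}\le s+\sigma\|u\|,\qquad u\in\mathscr C.\tag{2.1}$$

### 2.2. Tools from Robust Statistics.

The next lemma and its Gaussian rounding proof are essentially due to Depersin and Lecué [7].

**Lemma 2.1** (From Directions to Matrices)**.** *Let $z_1,\dots,z_n\in\mathbb R^d$ be i.i.d., with $\mathbb E|\langle z_i,v\rangle|\le\delta\|v\|$ for all $v$. Let $r=128\delta/\tau$ and $n\ge Cd$. With probability at least $1-e^{-cn}$, for every $Y\succeq0$, at most $\tau n/2$ indices satisfy $z_i^\top Yz_i>r^2\operatorname{tr}Y$.*

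*Proof.* By Markov's inequality, each halfspace $\{z:\langle z,v\rangle>r\|v\|/8\}$ has probability at most $\tau/16$. Halfspaces have VC dimension $d+1$. By the VC inequality [27, Section 8.3] and bounded differences, with probability at least $1-e^{-cn}$ all these halfspaces have empirical frequency at most $\tau/8$. Then, for every $v$, at most $\tau n/4$ indices satisfy $|\langle z_i,v\rangle|>r\|v\|/8$.

Let $\operatorname{tr}Y=1$ and draw $v\sim\mathcal N(0,Y)$. If $z_i^\top Yz_i>r^2$, then $|\langle z_i,v\rangle|>r/4$ with probability at least $4/5$. Also, $\|v\|\le2$ with probability at least $3/4$. So each such index satisfies $|\langle z_i,v\rangle|>r\|v\|/8$ with probability above $1/2$, and there are at most $\tau n/2$ of them. □

The following fact is used only in Section 5.2.

**Fact 2.1** (Stable Subsets [11, Theorem 1.4])**.** *Let $\varepsilon\le c$ and $N\ge C(k\log(2k)+\log(1/\zeta))/\varepsilon$. Draw $N$ i.i.d. vectors in $\mathbb R^k$ with mean $\mu$ and covariance at most $\sigma^2I$. With probability at least $1-\zeta$, some subset of at least $(1-C\varepsilon)N$ of them has mean within $C\sigma\sqrt\varepsilon$ of $\mu$ and second moment about $\mu$ at most $C\sigma^2I$.*

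## 3. A Convex Median of Convex Functions

In this section, $h_1,\dots,h_n$ are arbitrary finite convex functions on $\mathbb R^d$.

A median can be written with maxima and minima, so it is natural to replace each minimum by its convex envelope. This alone is too inaccurate. On $\mathbb B$, the convex envelope of $\min\{\langle z_1,x\rangle,\langle z_2,x\rangle\}$ is at most $-D\|z_1-z_2\|/2$ at the origin, and $\|z_1-z_2\|$ is typically $\sqrt d$ times the noise in any one direction. We therefore make all the envelopes share one second-moment matrix, and we charge a price for using formulas that involve many inputs.

### 3.1. Lifted Maxima and Minima.

Define the convex set

$$\mathscr K=\Big\{Z=\begin{pmatrix}t&y^\top\\ y&Y\end{pmatrix}\succeq0\;:\;y\in\mathbb B\Big\}.$$

The letters $t,y,Y$ denote the blocks of $Z$. Evaluating the quadratic form of $Z$ at $(\kappa,\pm z)$ shows that

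$$|\langle z,y\rangle|\le\frac\kappa2\,t+\frac1{2\kappa}\,z^\top Yz\qquad\text{for all }z\in\mathbb R^d,\ \kappa>0.\tag{3.1}$$

For finite convex functions $F,F'$ on $\mathscr K$, let $F\vee F'$ be their pointwise maximum. If both are bounded below, let

$$(F\wedge F')(Z)=\inf\big\{\lambda F(Z_1)+(1-\lambda)F'(Z_2):\ 0<\lambda<1,\ Z_1,Z_2\in\mathscr K,\ \lambda Z_1+(1-\lambda)Z_2=Z\big\}.$$

This function is convex, because it is a partial infimum of a sum of two perspective functions. We use two of its properties.

- **(P1)** $F\wedge F'\le\min\{F,F'\}$. To see this, take $Z_1=Z_2=Z$ and let $\lambda$ tend to $0$ or $1$.
- **(P2)** An affine function that lies below both $F$ and $F'$ on $\mathscr K$ also lies below $F\wedge F'$.

### 3.2. Majority Trees.

A *tree of depth $k$* is a complete ternary tree of depth $k$ whose leaves carry labels from $[n]$. A set $S\subset[n]$ *wins* a leaf if it contains the label. It wins a deeper tree if it wins at least two of the three subtrees. By induction, if $S$ wins a tree of depth $k$, then so does some subset of $S$ with at most $2^k$ elements.

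Each tree $T$ defines a convex function $H_T$ on $\mathscr K$. For a leaf labeled $i$, let $H_T(Z)=h_i(y)$. If $T$ has subtrees $T_1,T_2,T_3$, let

$$H_T=(H_{T_1}\wedge H_{T_2})\vee(H_{T_1}\wedge H_{T_3})\vee(H_{T_2}\wedge H_{T_3}).$$

**Lemma 3.1** (Propagation of Bounds)**.** *Suppose that $S$ wins $T$.*

1. *If $Z\in\mathscr K$ and $h_i(y)\le\gamma$ for all $i\in S$, then $H_T(Z)\le\gamma$.*
2. *If $\ell$ is affine and $h_i(y)\ge\ell(Z)$ for all $i\in S$ and all $Z\in\mathscr K$, then $H_T\ge\ell$ on $\mathscr K$.*

*Proof.* We use induction on the depth. Two of the three subtrees are won by $S$. Each of the three pairs contains one of them, so (P1) gives the first claim. One pair consists of both, so (P2) gives the second. □

A *design* is a family of trees $T_{j,k}$, for $1\le j\le M$ and $0\le k\le J$, in which $T_{j,k}$ has depth $k$. Let $k_j(S)$ be the least $k\in\{0,\dots,J+1\}$ such that $S$ wins $T_{j,k'}$ for every $k'$ with $k\le k'\le J$.

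**Lemma 3.2** (Existence of a Design)**.** *There are a constant $A\ge3$ and integers $J,M$, with $2^J=O(n)$ and $M=2n3^{J+1}$, for which the following holds. If all labels are independent and uniform, then with probability at least $1-2e^{-n}$, every large set $S$ satisfies*

$$\max_j k_j(S)\le J\qquad\text{and}\qquad\frac1M\sum_{j=1}^M3^{k_j(S)}\le A.\tag{3.2}$$

*Proof.* Let $p_0=\frac12-\tau$ and $p_{k+1}=3p_k^2-2p_k^3$. This map is increasing on $[0,1]$, so a fixed large set loses a random tree of depth $k$ with probability at most $p_k$.

While $p_k\ge1/6$, each step multiplies the gap $\frac12-p_k$ by $\frac32-2(\frac12-p_k)^2\ge\frac54$. Hence $p_{k_0}\le1/6$ for a constant $k_0$. Since $3p_{k+1}\le(3p_k)^2$, we get $p_{k_0+i}\le2^{-2^i}$. Therefore

$$A:=3\Big(1+\sum_{k\ge0}3^{k+1}p_k\Big)$$

is finite, and the least $J$ with $2n3^{J+1}p_J\le e^{-2n}$ satisfies $2^J=O(n)$.

Fix a large set $S$. The first condition in (3.2) fails with probability at most $Mp_J\le e^{-2n}$. The variables $U_j=3^{k_j(S)}$ are independent and bounded by $U:=3^{J+1}$. If $k_j(S)=k+1$, then $S$ loses $T_{j,k}$, so $\mathbb EU_j\le A/3$. Using $e^\theta\le1+2\theta$ on $[0,1]$, we obtain

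$$\Pr\Big[\sum_jU_j>MA\Big]\le e^{-MA/U}\,e^{2MA/(3U)}\le e^{-M/U}=e^{-2n}.$$

A union bound over at most $2^n$ sets completes the proof. □

The design is drawn once. If it satisfies (3.2), it works for every input, including inputs chosen with knowledge of the design.

### 3.3. The Construction and Its Guarantee.

Fix a design and parameters $r,L>0$, and put $r_k=3^kr$. For each $j$, define

$$\Gamma_j=\bigwedge_{k=0}^J\Big(2r_k\,t+\bigvee_{k'=k}^J\big(H_{T_{j,k'}}-r_{k'}\,t\big)\Big),\tag{3.3}$$

where $\bigwedge$ is the iterated binary operation. The $k$-th term is at least $H_{T_{j,k}}$, so it is bounded below. The *convex median* of $h_1,\dots,h_n$ is

$$\mathsf M(x)=\inf_{Z\in\mathscr K,\ \operatorname{tr}Z\le2D}\Big\{\frac1M\sum_{j=1}^M\Gamma_j(Z)+\frac32Ar\operatorname{tr}Z+L\|x-y\|\Big\}.\tag{3.4}$$

For every input, $\mathsf M$ is finite, convex, and $L$-Lipschitz on $\mathbb R^d$.

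Formula (3.3) can be read as a game. If outliers push a shallow tree too high, the minimizer pays to move to a deeper tree. If they push it too low, the maximizer does the same. By (3.2), these payments are small on average.

**Theorem 3.1** (Convex Median)**.** *Suppose that every large set satisfies (3.2).*

1. *If $x\in\mathbb B$ and $\{i:h_i(x)\le\gamma\}$ is large, then $\mathsf M(x)\le\gamma+4Ar\|x\|$.*
2. *Let $a$ be an affine function on $\mathbb R^d$ with $\|\nabla a\|\le L$, and let $z_1,\dots,z_n\in\mathbb R^d$. Suppose that, for every $Y\succeq0$, the set*
$$S(Y)=\big\{i:\ h_i\ge a+\langle z_i,\cdot\rangle\text{ on }\mathbb B,\ \ z_i^\top Yz_i\le r^2\operatorname{tr}Y\big\}$$
*is large. Then $\mathsf M\ge a$ on $\mathbb R^d$.*

*Proof.* **Upper bound.** Let $S=\{i:h_i(x)\le\gamma\}$. Let $Z_x$ have blocks $t=\|x\|$, $y=x$, and $Y=xx^\top/\|x\|$, with $Z_0=0$. Then $Z_x\in\mathscr K$ and $\operatorname{tr}Z_x=2\|x\|\le2D$. By (P1), $\Gamma_j$ is at most its term with $k=k_j(S)$. The set $S$ wins every tree in that term, so Lemma 3.1 gives

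$$\Gamma_j(Z_x)\le\gamma+3^{k_j(S)}r\|x\|.$$

Averaging over $j$ and adding the trace penalty $3Ar\|x\|$ proves the claim.

**Lower bound.** Fix $Z^\circ\in\mathscr K$, with blocks $t^\circ,y^\circ,Y^\circ$, and let $S=S(Y^\circ)$. Fix $j$ and write $k^*=k_j(S)\le J$. We construct an affine minorant of $\Gamma_j$ that is valid on all of $\mathscr K$ and accurate at $Z^\circ$.

For each $k^*\le k\le J$, choose a set $W_k\subset S$ that wins $T_{j,k}$ and has at most $2^k$ elements. Define

$$\Theta(Y)=\sum_{k=k^*}^J\frac1{2r_k}\sum_{i\in W_k}z_i^\top Yz_i.$$

This function is linear, and each of its summands is nonnegative on $\mathscr K$. For $i\in W_k$ and any $Z\in\mathscr K$, inequality (3.1) with $\kappa=r_k$ gives

$$h_i(y)\ge a(y)+\langle z_i,y\rangle\ge a(y)-\tfrac12r_kt-\Theta(Y).$$

The right-hand side is affine in $Z$ and does not depend on $i$. By Lemma 3.1, it lies below $H_{T_{j,k}}$.

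Now let $0\le k\le J$. In the $k$-th term of (3.3), bound the maximum from below by its entry $k'=\max\{k,k^*\}$. The term is then at least

$$a(y)-\Theta(Y)+\big(2r_k-\tfrac32r_{k'}\big)t\ \ge\ a(y)-\Theta(Y)-\tfrac32r_{k^*}t.$$

The last inequality holds because the coefficient of $t$ on the left is positive if $k\ge k^*$, while $k'=k^*$ otherwise. The final expression is affine and does not depend on $k$. By (P2), it lies below $\Gamma_j$.

At $Z^\circ$, the definition of $S$ yields

$$\Theta(Y^\circ)\le\sum_{k\ge0}\frac{2^k}{2\cdot3^kr}\,r^2\operatorname{tr}Y^\circ=\tfrac32r\operatorname{tr}Y^\circ.$$

Averaging over $j$ and using (3.2), we find

$$\frac1M\sum_j\Gamma_j(Z^\circ)\ge a(y^\circ)-\tfrac32r\operatorname{tr}Y^\circ-\tfrac32Ar\,t^\circ\ge a(y^\circ)-\tfrac32Ar\operatorname{tr}Z^\circ.$$

The objective in (3.4) at $Z^\circ$ is therefore at least $a(y^\circ)+L\|x-y^\circ\|\ge a(x)$. □

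### 3.4. Representation as a Convex Program.

**Proposition 3.1** (Polynomial Size)**.** *The value $\mathsf M(x)$ is the infimum of a program that is jointly convex in $x$ and in $O(n^{5.2})$ blocks of $O(d^2)$ variables. The functions $h_i$ enter only through their perspectives over $\mathbb B$.*

*If the $h_i$ are semidefinite representable, this is a semidefinite program of polynomial size. Given only value and subgradient oracles on $\mathbb B$, one can compute $\mathsf M(x)$ for $x\in\mathbb B$ to accuracy $\nu$ with $\operatorname{poly}(n,d,\log(2+B/\nu))$ arithmetic operations and oracle calls, where $B=(L+r)D+\max_i\max_{\mathbb B}|h_i|$.*

*Proof.* Expand each $\Gamma_j$ as a formula with three kinds of gates: $\wedge$, $\vee$, and addition of a multiple of $t$. A tree of depth $k$ expands to $6^k$ leaves. The total number of nodes is $O(M(J+1)6^J)$, which is $O(n^{5.2})$ because $1+\log_218<5.2$.

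Give each node variables $(\lambda,Z,v)$ with $\lambda>0$, $Z\succeq0$, and $\|y\|\le\lambda D$. All roots have $\lambda=1$ and share the matrix $Z$ of (3.4). Impose the following constraints.

- At a $\vee$ gate, both children inherit $(\lambda,Z)$, and $v$ is at least the value $v$ of each child.
- At a $\wedge$ gate, $(\lambda,Z,v)$ is the sum of the two children's triples.
- At a gate that adds $\beta t$, the child inherits $(\lambda,Z)$, and $v$ is the child's value plus $\beta t$.
- At a leaf labeled $i$, we require $\lambda h_i(y/\lambda)\le v$.

These constraints are convex. By induction, at a node that computes $F$, the infimum of $v$ for fixed $(\lambda,Z)$ is $\lambda F(Z/\lambda)$. This represents (3.4).

A semidefinite representation of the epigraph of $h_i$ gives one for the leaf constraint when its constant term is multiplied by $\lambda$. Relaxing $\lambda>0$ to $\lambda\ge0$ does not change the infimum. Indeed, any feasible point can be mixed with an arbitrarily small multiple of a feasible point in which every $\lambda$ is positive.

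For the last claim, rescale so that $D=1$. Eliminate the variables $v$, all inherited variables, and the second child of every $\wedge$ gate. The remaining variables range over a convex set of polynomial diameter. Consider the point that has $Z=I/(d+1)$ at the roots and halves $(\lambda,Z)$ at every $\wedge$ gate. A path from a root contains at most $2J$ such gates, so the set contains a ball of inverse-polynomial radius around this point. The objective is bounded in absolute value by $\operatorname{poly}(n)B$, and its subgradients are computed from those of the $h_i$. The ellipsoid method [3, Lecture 5] now applies. □

## 4. Outlier-Robust Sample Average Approximation

### 4.1. From Weak Estimates to Robust Estimates.

We first isolate the property required of the inputs to the convex median. It concerns one point at a time and uses only first moments.

**Definition 4.1** (Weak Estimate)**.** A random finite convex function $h$ is an *$(\eta,\delta,L)$-weak estimate* of $f:\mathscr C\to\mathbb R$ if the following holds for each $u\in\mathscr C$.

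1. There is a deterministic affine function $a_u$ with $a_u\le f$ on $\mathscr C$, $a_u(u)=f(u)$, and $\|\nabla a_u\|\le L$.
2. There are random $b\in\mathbb R$ and $z\in\mathbb R^d$ with $h\ge a_u+b+\langle z,\cdot\rangle$ and, for all $v$,
$$\mathbb E(h(u)-f(u))_+\le\eta+\delta\|u\|,\qquad\mathbb E|b|\le\eta+\delta\|u\|,\qquad\mathbb E|\langle z,v\rangle|\le\delta\|v\|.$$

The first condition implies that $f$ is $L$-Lipschitz on $\mathscr C$.

**Theorem 4.1** (Robust Aggregation)**.** *Let $\eta,\delta>0$ and $\zeta\in(0,1)$. Draw $n$ independent copies of an $(\eta,\delta,L)$-weak estimate of $f$, where*

$$n\ge C\big(d\log(3+2L/\delta)+\log\log(4+\delta D/\eta)+\log(1/\zeta)\big).$$

*Let an adversary replace at most $\varepsilon_0n$ of them by arbitrary finite convex functions. Form their convex median with a random design and $r=128\delta/\tau$. With probability at least $1-\zeta$,*

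$$|\mathsf M(x)-f(x)|\le C(\eta+\delta\|x\|)\qquad\text{for all }x\in\mathscr C.$$

*Proof.* **A fixed point.** Fix $u\in\mathscr C$ and let $\omega=4(\eta+\delta\|u\|)/\tau$. Consider the copies before corruption. By Markov's inequality, each of the events $h_i(u)>f(u)+\omega$ and $b_i<-\omega$ has probability at most $\tau/4$. By Hoeffding's inequality and Lemma 2.1, except with probability $3e^{-cn}$, each event occurs for at most $\tau n/2$ indices and the conclusion of Lemma 2.1 holds.

After the corrupted indices are excluded, the sets in both parts of Theorem 3.1 have at least $(1-\varepsilon_0-\tau)n=(\frac12+\tau)n$ elements. Here we take $\gamma=f(u)+\omega$ and $a=a_u-\omega$. Thus, if the design satisfies (3.2),

$$|\mathsf M(u)-f(u)|\le\omega+4Ar\|u\|=O(\eta+\delta\|u\|).\tag{4.1}$$

**All points.** Let $R_l=2^l\eta/\delta$ for $0\le l\le\lceil\log_2(1+\delta D/\eta)\rceil$. The set $\{u\in\mathscr C:\|u\|\le R_l\}$ contains a net of resolution $\delta R_l/(L+\delta)$ with at most $(3+2L/\delta)^d$ points. By Lemma 3.2 and the choice of $n$, with probability at least $1-\zeta$, inequality (4.1) holds on all these nets.

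Given $x\in\mathscr C$, take the least $l$ with $\|x\|\le R_l$, so that $\delta R_l\le\eta+2\delta\|x\|$. Some net point $u$ has $\|u\|\le R_l$ and $L\|x-u\|\le\delta R_l$. Both $\mathsf M$ and $f$ are $L$-Lipschitz, so (4.1) gives the result. □

### 4.2. The Main Theorem.

**Algorithm 1:** Robust Sample Average Approximation

> **Input:** An $\varepsilon$-corrupted sample of size $N$ and the bounds $L,\sigma,D$.
>
> 1. Set $n=\lceil\varepsilon N/\varepsilon_0\rceil$ and $m=\lfloor N/n\rfloor$.
> 2. Shuffle the sample and form $n$ disjoint blocks of size $m$.
> 3. Let $h_i$ be the average of $\varphi(\cdot;\xi)$ over the $i$-th block.
> 4. Draw a design as in Lemma 3.2.
>
> **Output:** The convex median $\hat f$ of $h_1,\dots,h_n$, with $r=256\sigma/(\tau\sqrt m)$.

**Theorem 4.2** (Convex Robust Estimate of the Objective)**.** *The output $\hat f$ of Algorithm 1 is always convex and $L$-Lipschitz, and it has the representation in Proposition 3.1. Suppose that Assumption 2.1 holds and*

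$$N\ge\frac C\varepsilon\Big(d\log\Big(3+\frac L{\sigma\sqrt\varepsilon}\Big)+\log\log\Big(4+\frac{\sigma D}s\Big)+\log\frac1\zeta\Big).\tag{4.2}$$

*Then, with probability at least $1-\zeta$,*

$$|\hat f(x)-f(x)|\le e(x):=C\sqrt\varepsilon\,(s+\sigma\|x\|)\qquad\text{for all }x\in\mathscr C.$$

*Proof.* Since $\varepsilon N\ge1$, we have $\varepsilon_0/(4\varepsilon)\le m\le1/\varepsilon$. The shuffle is independent of the data and of the adversary. Hence the blocks formed by the original clean points are i.i.d., and at most $\varepsilon N\le\varepsilon_0n$ blocks are altered.

Let $h$ be the average loss over a clean block $\xi_1,\dots,\xi_m$. For $u\in\mathscr C$, put $\bar g=\mathbb E\,g(u;\xi)$ and

$$a_u(x)=f(u)+\langle\bar g,x-u\rangle,\qquad z=\frac1m\sum_{l=1}^mg(u;\xi_l)-\bar g,\qquad b=h(u)-f(u)-\langle z,u\rangle.$$

The subgradient inequality gives $a_u\le f$ and $h\ge a_u+b+\langle z,\cdot\rangle$. By independence and (2.1),

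$$\mathbb E|h(u)-f(u)|\le\frac{s+\sigma\|u\|}{\sqrt m},\qquad\mathbb E|\langle z,v\rangle|\le\frac{\sigma\|v\|}{\sqrt m}.$$

So $h$ is an $(s/\sqrt m,\ 2\sigma/\sqrt m,\ L)$-weak estimate of $f$. Since $n\ge\varepsilon N$, condition (4.2) allows us to apply Theorem 4.1. □

### 4.3. Consequences for Optimization.

On the event of Theorem 4.2, the convex function $\hat f^+=\hat f+e$ satisfies $f\le\hat f^+\le f+2e$ on $\mathscr C$. The following corollary is immediate from this.

**Corollary 4.1** (Arbitrary Regularizers and Constraints)**.** *On that event, the following statements hold simultaneously for all $\mathscr X\subset\mathscr C$, all $\psi:\mathscr X\to\mathbb R$, and all $\gamma\in\mathbb R$.*

1. *Every minimizer $\hat x$ of $\hat f^++\psi$ over $\mathscr X$ satisfies*
$$f(\hat x)+\psi(\hat x)\le\inf_{x\in\mathscr X}\{f(x)+\psi(x)+2e(x)\}.$$
2. *Within $\mathscr C$, the convex set $\{\hat f^+\le\gamma\}$ is contained in $\{f\le\gamma\}$ and contains $\{f+2e\le\gamma\}$.*

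We next allow each loss to be $\rho$-weakly convex, meaning that $\varphi(\cdot;\xi)+\frac\rho2\|\cdot\|^2$ is convex, with $\rho>0$. Following [6, 19], we measure stationarity at $u$ by the norm $2\rho\|u-p(u)\|$ of the gradient of the Moreau envelope, where

$$p(u)=\arg\min_{x\in\mathscr C}\{f(x)+\rho\|x-u\|^2\}.$$

**Corollary 4.2** (Certified Stationarity)**.** *Suppose that Assumption 2.1 holds with $\rho$-weak convexity in place of convexity. Let $\delta=\sigma\sqrt\varepsilon$ and $\Delta=f(0)-\min_{\mathscr C}f$. There is a method that uses $\tilde O((d+\log(1/\zeta))/\varepsilon)$ corrupted samples and, with probability at least $1-\zeta$, stops after solving at most $1+\rho\Delta/\delta^2$ convex programs. Its last iterate $u$ satisfies $2\rho\|u-p(u)\|=O(\delta)$.*

*Proof.* Let $w=\delta^2/(\rho L)$. Round points of $\mathscr C$ to the grid $(w/\sqrt d)\mathbb Z^d$ and project them back onto $\mathscr C$. This moves each point by at most $w$. By a volume comparison, the set $\mathscr U$ of possible results has $\log|\mathscr U|=O(d\log(2+D/w))$.

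For each $u\in\mathscr U$, apply Theorem 4.2 to the convex loss $\varphi(x;\xi)-\varphi(u;\xi)+\rho\|x-u\|^2$. Use reference point $u$, radius $2D$, Lipschitz bound $L+4\rho D$, $s=\sigma\delta/\rho$, and failure probability $\zeta/|\mathscr U|$. The same sample is used for every $u$. Write $\phi_u(x)=f(x)-f(u)+\rho\|x-u\|^2$. By a union bound, we obtain convex models with

$$\phi_u(x)\le\hat\phi_u^+(x)\le\phi_u(x)+2C\big(\delta^2/\rho+\delta\|x-u\|\big)\qquad(u\in\mathscr U,\ x\in\mathscr C).$$

Start at $u=0$ and minimize $\hat\phi_u^+$ over $\mathscr C$. If the minimum is below $-2\delta^2/\rho$, move to the rounded minimizer and repeat. Each move decreases $f$ by at least $\delta^2/\rho$, which bounds the number of moves. Otherwise, stop.

The function $\phi_u$ is $\rho$-strongly convex and vanishes at $u$. With $R=\|u-p(u)\|$, we therefore have $\phi_u(p(u))\le-\rho R^2/2$. At termination,

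$$-2\delta^2/\rho\le-\rho R^2/2+2C(\delta^2/\rho+\delta R),$$

which implies $\rho R=O(\delta)$. □

### 4.4. Lower Bounds.

**Optimality of the rate.** Let $L\ge\sigma$. For a unit vector $v$, take $\varphi(x;\xi)=\xi\cdot(s+\sigma\langle v,x\rangle)$. Compare $\xi\equiv0$ with the law under which $\xi=\sqrt{2/\varepsilon}$ with probability $\varepsilon/2$ and $\xi=0$ otherwise. Both satisfy Assumption 2.1. With probability at least $1-e^{-\varepsilon N/6}$, the adversary can turn a sample from the second law into all zeros. At $x=\|x\|v$, the two objectives differ by $\sqrt{\varepsilon/2}\,(s+\sigma\|x\|)$, so $e(x)$ is optimal up to a constant.

For linear losses on a ball, a uniform estimate of $f$ yields an estimate of the mean. The usual Gaussian lower bound then shows that $N=\Omega(d/\varepsilon)$ is necessary for small $\varepsilon$.

**Pointwise rules.** Suppose that $\Psi(h_1(x),\dots,h_n(x))$ is convex for all affine $h_i$. Then $\Psi$ is convex along every line, hence convex. If also $\Psi(\gamma,\dots,\gamma)=\gamma$, Jensen's inequality gives $\max_i\Psi(n\gamma\,\mathbf e_i)\ge\gamma$ for all $\gamma$, where the $\mathbf e_i$ are the coordinate vectors. So one outlier can move $\Psi$ arbitrarily far.

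**Filtering and reweighting.** A reweighted sample average, such as the one maintained by SEVER, is convex. It cannot be made uniformly accurate, because an outlier can hide its effect in a small part of the domain.

**Proposition 4.1** (Reweighting Loses a Factor $\sqrt d$)**.** *Let $\mathscr C$ be the unit ball, $\varepsilon N\ge1$, and $d\ge C\varepsilon^{-2}\log N$. Consider a randomized algorithm that accesses the observed losses through at most $e^{d/8}/100$ value and subgradient queries in $\mathscr C$ and outputs a probability vector $q$. There is an instance satisfying Assumption 2.1, with $f\equiv0$ and arbitrarily small $s$, on which*

$$\sup_{x\in\mathscr C}\Big|\sum_iq_i\varphi(x;\xi_i)\Big|\ge c\,\sigma\sqrt{\varepsilon d}$$

*with probability at least $1/2$.*

*Proof.* Let the clean losses be $\langle\xi_i,x\rangle$ with $\xi_i\sim\mathcal N(0,\sigma^2I)$, and set $k=\lceil4/\varepsilon\rceil$. By Gaussian concentration, with probability at least $0.99$ we have $\|\xi_i\|^2\ge\sigma^2d/2$ and $|\langle\xi_i,\xi_{i'}\rangle|\le\sigma^2d/(4k)$ for all $i\ne i'$.

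Run the algorithm on the clean losses. Choose a number $\beta$ so large that, with probability at least $0.99$, every positive weight satisfies $\beta q_i\ge4\sigma\sqrt d$. The adversary picks $\lfloor\varepsilon N\rfloor$ indices and a unit vector $v$ uniformly at random, and adds $\beta(\langle v,x\rangle-\frac12)_+$ to those losses. Each query of the clean run has $\langle v,x\rangle\ge\frac12$ with probability at most $e^{-d/8}$. So the output is unchanged with probability at least $0.99$.

If $q$ has at most $k$ positive entries, then

$$\Big\|\sum_iq_i\xi_i\Big\|^2\ge\frac{\sigma^2d}{2k}-\frac{\sigma^2d}{4k}=\frac{\sigma^2d}{4k}.$$

The added terms are nonnegative, so the claim follows in this case. Otherwise, the support of $q$ contains an outlier with probability at least $1-(1-\varepsilon/2)^k\ge1-e^{-2}$. The values of the model at $v$ and $-v$ then sum to at least $2\sigma\sqrt d$. The total failure probability is at most $0.03+e^{-2}<1/2$. □

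## 5. Applications to Risk Measures and Privacy

### 5.1. CVaR with Outliers.

For $\alpha\in(0,1)$, the CVaR objective has the two standard forms [23, 25]

$$f_\alpha(x)=\min_{\gamma\in\mathbb R}\Big\{\gamma+\frac1\alpha\mathbb E(\varphi(x;\xi)-\gamma)_+\Big\}=\max\Big\{\mathbb E[Q\,\varphi(x;\xi)]:0\le Q\le\tfrac1\alpha,\ \mathbb EQ=1\Big\}.$$

As noted in [19, Remark 4.1], the subgradient covariance of the first form depends on the mean subgradient of the loss. We avoid this dependence by taking the convex median of the empirical CVaRs of the blocks.

**Theorem 5.1** (Convex Robust Estimate of CVaR)**.** *Suppose that Assumption 2.1 holds, and that (4.2) holds with $L+\sigma$ in place of $L$. Form blocks as in Algorithm 1. Let $\hat f_\alpha$ be the convex median of their empirical CVaR objectives, with $r=512\sigma/(\tau\alpha\sqrt m)$ and Lipschitz parameter $L+\sigma/\sqrt\alpha$. With probability at least $1-\zeta$,*

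$$|\hat f_\alpha(x)-f_\alpha(x)|\le\frac{C\sqrt\varepsilon}\alpha\,(s+\sigma\|x\|)\qquad\text{for all }x\in\mathscr C.$$

*Proof.* Let $h$ be the empirical CVaR of a clean block $\xi_1,\dots,\xi_m$. We show that $h$ is a weak estimate of $f_\alpha$ with $\eta=2s/(\alpha\sqrt m)$ and $\delta=4\sigma/(\alpha\sqrt m)$. Theorem 4.1 then gives the result. Fix $u\in\mathscr C$, and let $\gamma$ and $Q=Q(\xi)$ be optimal for $f_\alpha(u)$.

**Upper deviation.** We have $h(u)\le\gamma+\frac1{\alpha m}\sum_l(\varphi(u;\xi_l)-\gamma)_+$. The right-hand side has mean $f_\alpha(u)$. By (2.1), its standard deviation is at most $(s+\sigma\|u\|)/(\alpha\sqrt m)$.

**Feasible weights.** Let $Q_l=Q(\xi_l)$ and $\bar Q=\frac1m\sum_lQ_l$. Define

$$q_l=\frac{Q_l}{\bar Q}\quad\text{if }\bar Q\ge1,\qquad q_l=Q_l+\frac{1-\bar Q}{1/\alpha-\bar Q}\Big(\frac1\alpha-Q_l\Big)\quad\text{if }\bar Q<1.$$

These weights lie in $[0,1/\alpha]$ and have average one. The average of $(q_l-Q_l)^2$ is at most $(\bar Q-1)^2/\alpha$ in the first case, and at most $(\bar Q-1)^2/(1-\alpha)$ in the second. Since $\operatorname{Var}Q\le(1-\alpha)/\alpha$,

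$$\mathbb E\,\frac1m\sum_l(q_l-Q_l)^2\le\frac1{\alpha^2m}.$$

Consequently, for every real function $V$ of $\xi$ with finite variance,

$$\mathbb E\Big|\frac1m\sum_lq_lV(\xi_l)-\mathbb E[QV]\Big|\le\frac{2(\operatorname{Var}V)^{1/2}}{\alpha\sqrt m}.\tag{5.1}$$

To see this, center $V$, which does not change the left-hand side, and write $q_l=Q_l+(q_l-Q_l)$. The first part contributes at most half of the bound by independence. The second contributes at most half by the Cauchy–Schwarz inequality.

**Affine minorant.** Let $a_\xi(x)=\varphi(u;\xi)+\langle g(u;\xi),x-u\rangle$ and $a_u=\mathbb E[Qa_\xi]$. Then $a_u\le f_\alpha$, with equality at $u$. Since $\mathbb EQ^2\le1/\alpha$, we have $\|\nabla a_u\|\le L+\sigma/\sqrt\alpha$.

Feasibility of the weights gives $h\ge\frac1m\sum_lq_la_{\xi_l}$. Write this minorant as $a_u+b+\langle z,\cdot\rangle$. To bound $\mathbb E|b|$, apply (5.1) to $V=a_\xi(0)$, whose standard deviation is at most $s+2\sigma\|u\|$. To bound $\mathbb E|\langle z,v\rangle|$, apply it to $V=\langle g(u;\xi),v\rangle$. □

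For $\varepsilon\le2\alpha$, the two laws in Section 4.4 show that this error is optimal. Thus $\hat f_\alpha$ is a tractable convex substitute for the DORO risk [28], and it can also be used in CVaR constraints. We do not claim to compute the DORO minimizer itself.

### 5.2. A Model of Linear Size and Private Optimization.

Suppose now that the losses are normalized so that $\varphi(0;\xi)=0$ for all $\xi$, and that $\mathbb E[g(x;\xi)g(x;\xi)^\top]\preceq G^2I$ on $\mathscr C$. If we accept an error that scales with $G$ in place of $\sigma$, the trees are unnecessary. Put $\Lambda=GD/\sqrt\varepsilon$. For the observed points $\xi_i$, define

$$P_i=\big(\varphi(y;\xi_i)\wedge\Lambda(1+t/D)\big)\vee(-\Lambda),\qquad\check f(x)=\inf_{Z\in\mathscr K,\ \operatorname{tr}Z\le2D}\Big\{\frac1N\sum_{i=1}^NP_i(Z)+G\|x-y\|\Big\}.$$

The function $\check f$ is convex and $G$-Lipschitz. The proof of Proposition 3.1 represents it with $O(N)$ blocks.

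Recall that an algorithm is *$\vartheta$-differentially private* if replacing one data point changes the probability of any output event by a factor of at most $e^\vartheta$.

**Theorem 5.2** (Robust and Private Optimization)**.** *Let $\varepsilon\le c$ and $N\ge C(d\log(d/\varepsilon)+\log(1/\zeta))/\varepsilon$.*

1. *With probability at least $1-\zeta$, we have $|\check f-f|\le CGD\sqrt\varepsilon$ on $\mathscr C$.*
2. *Suppose that $\mathscr C$ has nonempty interior. A draw $\hat x$ from the log-concave density on $\mathscr C$ proportional to $\exp(-\vartheta N\check f/(8\Lambda))$ is $\vartheta$-differentially private. If also $N\ge(d+\log(1/\zeta))/(\vartheta\varepsilon)$, then with probability at least $1-2\zeta$,*
$$f(\hat x)-\min_{\mathscr C}f=O(GD\sqrt\varepsilon).$$

*Proof.* On the feasible set, $-\Lambda\le P_i\le3\Lambda$ for every data point.

**Accuracy.** Fix $u\in\mathscr C$. For the clean points, set $g_i=g(u;\xi_i)$, $b_i=\varphi(u;\xi_i)-\langle g_i,u\rangle$, and $w_i=(b_i/D,g_i)$. As in (2.1), $\mathbb Eb_i^2\le4G^2D^2$, so $\mathbb E[w_iw_i^\top]\preceq5G^2I$. Apply Fact 2.1 and discard the corrupted indices. By the Cauchy–Schwarz inequality, the remaining set $S$ satisfies

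$$|S|\ge(1-O(\varepsilon))N,\qquad\frac1N\sum_{i\in S}w_iw_i^\top\preceq O(G^2)I,\qquad\Big\|\frac1N\sum_{i\in S}w_i-\mathbb Ew_1\Big\|=O(G\sqrt\varepsilon).\tag{5.2}$$

For $i\in S$, consider the following affine function of $Z$:

$$b_i+\langle g_i,y\rangle-\frac{b_i^2+D\,g_i^\top Yg_i}{4\Lambda}.$$

It lies below $\varphi(y;\xi_i)$ by convexity. It lies below $\Lambda(1+t/D)$ by (3.1) with $\kappa=2\Lambda/D$ and the inequality $b_i-b_i^2/(4\Lambda)\le\Lambda$. By (P2), it lies below $P_i$. Using (5.2), and $P_i\ge-\Lambda$ outside $S$, we obtain

$$\frac1N\sum_iP_i(Z)\ge f(u)+\langle\mathbb Eg_1,y-u\rangle-O(GD\sqrt\varepsilon)$$

for every feasible $Z$. Since $\|\mathbb Eg_1\|\le G$, it follows that $\check f(u)\ge f(u)-O(GD\sqrt\varepsilon)$.

For the reverse inequality, use the matrix $Z_u$ from the proof of Theorem 3.1. For $i\in S$, write $\gamma_i=\varphi(u;\xi_i)=b_i+\langle g_i,u\rangle$. By (P1),

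$$P_i(Z_u)\le\max\{\gamma_i,-\Lambda\}\le\gamma_i+\gamma_i^2/(4\Lambda).$$

Using (5.2), and $P_i\le3\Lambda$ outside $S$, we get $\check f(u)\le f(u)+O(GD\sqrt\varepsilon)$.

Take a union bound over a $D\sqrt\varepsilon$-net of $\mathscr C$ with at most $(3/\sqrt\varepsilon)^d$ points. Both $f$ and $\check f$ are $G$-Lipschitz, so the first claim follows.

**Privacy and utility.** Replacing one data point changes $\check f$ by at most $4\Lambda/N$ everywhere. Privacy follows from the standard analysis of the exponential mechanism [20].

Let $x^\circ$ minimize $\check f$ on $\mathscr C$, and set $V=\vartheta N(\check f-\check f(x^\circ))/(8\Lambda)$. Convexity gives $V((x+x^\circ)/2)\le V(x)/2$. A change of variables then yields $\int_{\mathscr C}e^{-V/2}\le2^d\int_{\mathscr C}e^{-V}$, that is, $\mathbb Ee^{V(\hat x)/2}\le2^d$. By Markov's inequality, $V(\hat x)\le2(d+\log(1/\zeta))$ with probability at least $1-\zeta$. On this event,

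$$\check f(\hat x)-\check f(x^\circ)\le16\Lambda\varepsilon=16GD\sqrt\varepsilon.$$

The first claim transfers this bound to $f$. □

For $\vartheta\le1$, the sample size is $\tilde O(d/(\vartheta\varepsilon))$. This matches the sample size that Hopkins, Kamath, and Majid [14] obtain for the purely private estimation of a single mean to accuracy $G\sqrt\varepsilon$. A subgradient method built on their estimator would instead divide the data or the privacy budget among its iterations. Efficient samplers for log-concave, log-Lipschitz densities, with the multiplicative accuracy that pure privacy requires, are given in [2].

## 6. Conclusion

We have shown that robustness to adversarial outliers is compatible with a convex formulation of stochastic programming. The convex median produces a model of polynomial size with optimal uniform error, a guarantee that neither pointwise aggregation nor efficient reweighting can provide.

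Several questions remain. The size $O(n^{5.2})$ is far from practical, and we do not know whether the centered guarantee is possible at nearly linear size. Our estimate is close to $f$ in value, and it is open whether an efficient convex estimate can also have uniformly accurate subgradients. Finally, it would be interesting to know whether liftings by higher moments give errors below $\sqrt\varepsilon$ for lighter-tailed losses.
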